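# Sequential Double Robustness without Backward Recursion: Cross-Fitting for Any Number of Visits and the Optimal Number of Regression Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequentially doubly robust estimators fit one regression per study visit, backward in time. With arbitrary learners, available guarantees require a separate data fold for each regression, so the training size shrinks in proportion to the number of visits $K$. We show that this loss is avoidable. Our estimator refits all visits in parallel on folds of geometrically increasing size. It is sequentially doubly robust, needs no Donsker condition, and, under bounded censoring hazards, has a finite-sample error bound whose constants do not depend on $K$. We also determine how much sequential fitting is necessary. For every profile of censoring-model errors, allowing only $R$ rounds of regression adds to the minimax error the elementary symmetric polynomial of degree $R+1$ in those errors, up to a factor $e^{O(R)}$. In particular, when the censoring model is wrong throughout follow-up, error $\epsilon$ takes asymptotically $\min\{K-1,\log(1/\epsilon)/\log\log(1/\epsilon)\}$ rounds.

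## 1 Introduction

Dropout from a longitudinal study often depends on covariates measured after baseline. Survival probabilities can then be estimated by regressing backward through the visits, with each fitted function supplying the outcomes for the next regression (Bang and Robins, 2005). Sequentially doubly robust (SDR) versions are consistent if, at each visit, either the outcome model or the censoring model is adequate (Luedtke et al., 2017; Rotnitzky et al., 2017; Díaz et al., 2023). Qiu, Carone, Luedtke and Gilbert (2025) extended them to conditional survival functions with continuous event and censoring times.

Our question comes from Supplement S2 of Qiu et al. (2025). A learner's guarantee applies to independent observations, but pseudo-outcomes are dependent once earlier fits have seen the same participants. Their full cross-fitting scheme, adapted from Bodory et al. (2022), restores independence with $2K$ folds. Had covariates been recorded daily for a year in their trial of 13,002 participants, each learner would receive about 18 of them. They therefore use a partial scheme, and explain that it does not remove Donsker conditions. Must a valid scheme pay for every visit? Must the regressions be fitted one after another at all?

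Existing analyses leave these questions open. Guarantees for a single pseudo-outcome regression treat the nuisance fits as given (Foster and Syrgkanis, 2023; Kennedy, 2023). For nested regressions, one either restricts the complexity of the fitted classes (Luedtke et al., 2017; Chernozhukov et al., 2022) or separates the training folds along the chain of dependence (Bodory et al., 2022; Peyrot and Petit, 2026). Structure-agnostic lower bounds concern the accuracy of the nuisance fits (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu et al., 2026). To our knowledge, none concerns the order in which those fits are obtained.

We draw on several established ideas. Repeated imputation of censored outcomes goes back to Efron (1967) and Buckley and James (1979). Bender and Denk (2007) replaced backward recursion by Picard iteration for backward stochastic differential equations, where exponentially weighted norms are standard. Munos et al. (2016) studied related contractions in reinforcement learning. Growing batch sizes are familiar in optimization (Friedlander and Schmidt, 2012). Our lower bound follows the logic of pointer chasing (Nisan and Wigderson, 1993) and parallel oracle complexity (Nemirovski, 1994).

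In this paper, we construct an SDR estimator whose intermediate regressions together use about one third more data than their largest training fold, for any $K$. We then prove that it is optimal among all procedures that call the same learners in the same number of rounds. Suppose that the learners have error $\delta$ and the censoring model has error $w_j$ in window $j$. For the marginal survival probability, the minimax error with $R$ rounds is of order
$$
n^{-1/2}+\delta\sum_j w_j+e^{O(R)}\sum_{j_1<\cdots<j_{R+1}}w_{j_1}\cdots w_{j_{R+1}} .
$$
Backward recursion on disjoint folds can inflate the middle term by a factor $\sqrt K$. All proofs are in the Supplement.

## 2 Problem setup

We use the data structure of Qiu et al. (2025). Visits occur at $0=t_1<\cdots<t_K$, and $t_{K+1}=\tau>t_K$ is the time of interest. We call $(t_k,t_{k+1}]$ window $k$. Let $T>0$ and $C>0$ be the event and censoring times, and let $X=T\wedge C$. The covariate history $H_k$ at visit $k$ is observed when $X>t_k$. An observation $O$ consists of $X$, $1(T\le C)$ and the observed history. We have $n$ independent copies.

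For a given visit $\varsigma$, the estimands are
$$
\beta(h)=P(T>\tau\mid T>t_\varsigma,H_\varsigma=h),\qquad \alpha=P(T>\tau).
$$
Both $P$ and $K$ may depend on $n$.

We write $\|f\|_k^2=E[1(X>t_k)f^2]$, holding any fitted function fixed inside the norm. For a nonnegative vector $w=(w_1,\ldots,w_{K-1})$, let
$$
\Lambda=\sum_j w_j,\qquad e_r(w)=\sum_{j_1<\cdots<j_r}w_{j_1}\cdots w_{j_r},\qquad e_0(w)=1.
$$
Then $e_r(w)\le\Lambda^r/r!$, and $e_r(w)=0$ exactly when fewer than $r$ entries are positive.

## 3 Identification formulas

For $t$ in window $k$, define
$$
S_k(t)=P(T>t\mid X>t_k,H_k),\qquad G_k(t)=P(C>t\mid X>t_k,H_k).
$$
Let $\hat S_k$ and $\hat G_k$ be estimates that are themselves survival functions, equal to one at $t_k$. We suppress the argument $H_k$.

**Condition 1** (Conditionally independent censoring). Given $X>t_k$ and $H_k$, the process $\{1(C>t):t_k<t\le t_{k+1}\}$ is independent of $(H_K,\{1(T>t):t\le\tau\})$.

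**Condition 2** (Cumulative positivity). For some $g\in(0,1)$, both $\prod_kG_k(t_{k+1})$ and $\prod_k\hat G_k(t_{k+1})$ are at least $g$ along every history.

Set $Q_{K+1}=1$ and define
$$
U_k=E[Q_{k+1}\mid X>t_{k+1},H_k],\qquad Q_k=S_k(t_{k+1})U_k .
$$
Thus $U_K=1$. Theorem 1 of Qiu et al. (2025) shows that $\beta=Q_\varsigma$ under these conditions, so also $\alpha=E[Q_1]$.

Let $\mu_j(t)=\hat S_j(t_{j+1})/\hat S_j(t)$, with $0/0=0$, and let $W_{k,j}=\prod_{l=k}^{j-1}\hat G_l(t_{l+1})^{-1}$. Put
$$
M_j=1(t_j<C\le t_{j+1},\,C<T)\frac{\mu_j(C)}{\hat G_j(C)}-\int_{(t_j,t_{j+1}]}1(T>t,\,C\ge t)\,\mu_j(t)\,d(1/\hat G_j)(t).
$$
For working regressions $V_j(H_j)\in[0,1]$ with $V_K=1$, the pseudo-outcome at visit $k$ is
$$
\mathscr T_k(V)=1(X>\tau)W_{k,K+1}+\sum_{j=k}^KW_{k,j}V_jM_j .
$$
After integration by parts in each window, this is the SDR transformation of Qiu et al. (2025). We write it in the augmented inverse weighting form of Robins and Rotnitzky (1992) because this form is visibly bounded uniformly in $K$.

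Two errors determine its bias:
$$
\xi_j=\frac1{G_j(t_{j+1})}-\frac1{\hat G_j(t_{j+1})},\qquad
\rho_j=\int_{(t_j,t_{j+1}]}\{S_j(t_{j+1})-S_j(t)\mu_j(t)\}\,d(G_j/\hat G_j)(t).
$$
The second is a cross integrated error term (Ying, 2023). It vanishes if $\hat S_j=S_j$ or $\hat G_j=G_j$. The identity below is an unrolled form of Lemma S4 of Qiu et al. (2025).

**Lemma 1.** *Under Conditions 1 and 2, $|\mathscr T_k(V)|\le1/g$ and*
$$
E[\mathscr T_k(V)\mid X>t_k,H_k]-Q_k
=\sum_{j=k}^KE\Big[W_{k,j}\big\{1(X>t_{j+1})\,\xi_j(V_j-U_j)+1(X>t_j)V_j\rho_j\big\}\Bigm|X>t_k,H_k\Big].\tag{1}
$$

We measure these errors by
$$
w_j=\|\xi_j\|_\infty,\quad v_j=\|\xi_j\|_{j+1}\quad(j<K),\qquad s=\sum_{j=1}^K\|\rho_j\|_j .
$$
The sum $\Lambda$ can stay bounded as $K$ grows even when $\hat G$ is inconsistent. For example, if the true and estimated censoring hazards are at most $\bar\lambda$, then $\Lambda\le e^{\bar\lambda\tau}-1$ for every visit schedule.

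## 4 Parallel estimation of the conditional survival probability function

In (1), an error in $V_j$ is multiplied by $\xi_j$ and affects only the regressions at earlier visits. If all visits are refitted at once, an initial error can therefore persist for $r$ rounds only by passing through $r$ distinct windows. Its effect decays factorially, so the early rounds can use very little data.

**Algorithm 1** (Parallel SDR estimator). Choose $R\ge0$ and $\eta>0$ with $7\eta n/3+R+1<n$.

1. Split the sample. Fold $0$ has size $\lceil\eta n\rceil$. For $r=1,\ldots,R$, fold $r$ has size $n_r=\lceil4^{r-R}\eta n\rceil$. The final fold contains the other $n_f\ge n-7\eta n/3-R-1$ participants.
2. Estimate all $(S_k,G_k)$ on fold $0$. Set $\hat U_k^0=1/2$ for $k<K$, and keep $\hat U_K^r=1$ in every round.
3. For $r=1,\ldots,R$, do the following simultaneously for all $k<K$. Among participants in fold $r$ with $X>t_{k+1}$, regress $\mathscr T_{k+1}(\hat U^{r-1})$ on $H_k$. Call the fit $\hat U_k^r$.
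4. Among participants in the final fold with $X>t_\varsigma$, regress $\mathscr T_\varsigma(\hat U^R)$ on $H_\varsigma$. Return the fit $\hat\beta$.

A learner is a map from finite lists of history–label pairs to $[0,1]$-valued functions. We only make an assumption about its behavior on independent data.

**Condition 3** (Regression learners). Let $Y$ be any fixed function of $O$ with $|Y|\le1/g$, and let $1\le m\le n$. Draw $m$ independent participants, and give learner $k$ the pairs $(H_k,Y)$ of those with $X>t_{k+1}$. Its output $\hat f$ satisfies
$$
\big(E\|\hat f-U_k\|_{k+1}^2\big)^{1/2}\le\delta_k\sqrt{n/m}+A\,\big\|E[Y\mid X>t_{k+1},H_k]-U_k\big\|_{k+1}.\tag{2}
$$
The learner in Step 4 satisfies the analogous inequality for $\beta$ in $\|\cdot\|_\varsigma$, with first term $\delta_\beta(m)$.

Here $\delta_k$ bounds the error that learner $k$ would have with the whole sample and unbiased labels. Standard oracle inequalities imply (2). For example, truncated least squares over a class $\mathcal F$ of VC-subgraph dimension $d$ satisfies it with $A=1+\sqrt2$ and
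$$
\delta_k\lesssim\sqrt{d\log n/n}+\inf_{f\in\mathcal F}\|f-U_k\|_{k+1},
$$
by Theorem 11.5 of Györfi et al. (2002) and the triangle inequality. The class needs to approximate only $U_k$, and not the regression functions met in early rounds. Every learner satisfies (2) with $\delta_k=1$, so misspecification is allowed. So is interpolation of the training data.

In Theorems 1 and 2, expectations are conditional on fold $0$. Write $a=A/g$ and
$$
\bar\beta=E[\mathscr T_\varsigma(\hat U^R)\mid X>t_\varsigma,H_\varsigma],
$$
with the fitted functions held fixed.

**Theorem 1** (Error bound for any number of visits). *Under Conditions 1–3, let*
$$
\mathscr B=e^{2a\Lambda}\Big\{s+\sum_{j<K}\min\big(\eta^{-1/2}w_j\delta_j,\;v_j\big)\Big\}.
$$
*Then*
$$
\big(E\|\bar\beta-\beta\|_\varsigma^2\big)^{1/2}\le g^{-1}\{\mathscr B+a^Re_{R+1}(w)\},\tag{3}
$$
$$
\big(E\|\hat\beta-\beta\|_\varsigma^2\big)^{1/2}\le\delta_\beta(n_f)+a\mathscr B+a^{R+1}e_{R+1}(w).\tag{4}
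$$
*If $R\ge1$, then for every $k<K$,*
$$
\big(E\|\hat U_k^R-U_k\|_{k+1}^2\big)^{1/2}\le\eta^{-1/2}\delta_k+2a\mathscr B+a^Re_R(w).\tag{5}
$$

Suppose that $a$ and $\Lambda$ are bounded. With $R=\lceil\log n/\log\log n\rceil$, the last term in each bound is at most $n^{-1+o(1)}$, even if $K$ exceeds $n$. The first term in (4) is the guarantee that the final learner would have with the true nuisance functions. Its sample size is $(1-o(1))n$ when $\eta\to0$.

**Corollary 1** (Sequential double robustness). *Assume Conditions 1–3 with fixed $g$, $A$ and $\eta<3/7$. Let $R\to\infty$ with $R=o(n)$. Suppose that $\Lambda=O_p(1)$, $s=o_p(1)$ and $\delta_\beta(n_f)\to0$. If there are sets $J_n$ of windows such that*
$$
\sum_{j\in J_n}v_j=o_p(1),\qquad\max_{j\notin J_n}\delta_j\to0,
$$
*then $\|\hat\beta-\beta\|_\varsigma=o_p(1)$, whatever the growth of $K$.*

With many visits, it is natural to fit a single model, such as one sequence network, to all of them. Such a pooled learner can move error from one visit to another, which breaks the ordering used above. Weighting its loss restores convergence. The weights can also follow a participant-specific time scale, such as a normalized count of that participant's clinic contacts.

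**Condition 4** (Pooled learner). There are known functions $c_k(H_k)\ge0$ and a known $\bar\Lambda>0$ such that $\sum_{k<K}c_k\le1$ along every history and $|\xi_k|\le\bar\Lambda c_k$. Put $u_k=\sum_{l\le k}c_l$, $\kappa=8a\bar\Lambda$ and
$$
\|f\|_{\rm pool}^2=E\sum_{k<K}1(X>t_{k+1})f_k(H_k)^2\int_{u_{k-1}}^{u_k}e^{\kappa u}\,du .
$$
Given labels bounded by $1/g$ for all visits of $m$ independent participants, the learner returns $[0,1]$-valued functions $(\hat f_k)_{k<K}$. They satisfy (2) as a vector, with norm $\|\cdot\|_{\rm pool}$ and error $\delta$.

**Theorem 2** (One learner for all visits). *Under Conditions 1, 2 and 4, use the pooled learner in Step 3. Then*
$$
\big(E\|\hat U^R-U\|_{\rm pool}^2\big)^{1/2}\le2\eta^{-1/2}\delta+e^{\kappa/2}\big(2as+4^{-R}\big).
$$
*Moreover, $\|\bar\beta-\beta\|_\varsigma\le g^{-1}(\bar\Lambda\|\hat U^R-U\|_{\rm pool}+s)$. The mean of $\mathscr T_1(\hat U^R)$ over a new observation differs from $\alpha$ by at most*
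$$
g^{-1}\big(v\|\hat U^R-U\|_{\rm pool}+s\big),\qquad v^2=E\sum_{k<K}1(X>t_{k+1})\,\xi_k^2/c_k .
$$

**Remark 1.** Additional visits cost no data, so we may insert artificial ones at which nothing is measured. This preserves Condition 1. Suppose that the event hazard, the censoring hazard $\lambda^C$ and its estimate $\hat\lambda^C$ are bounded. Refine the schedule to mesh $1/n$, and take $\hat S_k\equiv1$ and $c_k=(t_{k+1}-t_k)/\tau$. Then $|\rho_k|\lesssim c_k^2$, so $s\lesssim1/n$. By Cauchy–Schwarz,
$$
v^2\lesssim E\int_0^{X\wedge\tau}(\hat\lambda^C-\lambda^C)^2\,dt .
$$
If Condition 4 holds on the refined schedule and $R=\lceil\log_4n\rceil$, the marginal bias is $O(v\delta+1/n)$ for fixed $\eta$. This is a product bound in continuous time, and no estimate of $S_k$ is needed. It uses a hazard norm, which is stronger than the norm in the conjecture in Remark 2 of Qiu et al. (2025).

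## 5 Marginal survival probability and the optimal number of rounds

Let $\hat\alpha$ be the average of $\mathscr T_1(\hat U^R)$ over the final fold. Let $\mathscr T_*$ be $\mathscr T_1$ evaluated at the true nuisance functions. By Theorem 4 of Qiu et al. (2025), $\mathscr T_*-\alpha$ is the nonparametric efficient influence function.

**Corollary 2** (Efficiency). *Assume Conditions 1–3 with fixed $g$ and $A$, and suppose that $\Lambda=O_p(1)$. Let $\eta\to0$ and $R=\lceil\log n/\log\log n\rceil$. If $\|\mathscr T_1(\hat U^R)-\mathscr T_*\|_1=o_p(1)$ and*
$$
s+\eta^{-1/2}\min\Big\{\sum_jw_j\delta_j,\ \Big(\sum_jv_j\Big)\max_j\delta_j\Big\}=o_p(n^{-1/2}),
$$
*then $\hat\alpha=n^{-1}\sum_{i=1}^n\mathscr T_*(O_i)+o_p(n^{-1/2})$, whatever the growth of $K$.*

We next ask whether another use of the same learners could do better. Fix numbers $w_1,\ldots,w_{K-1}$ and $\delta$. An *instance* consists of:

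- a distribution and fixed functions $(\hat S,\hat G)$ that satisfy Conditions 1 and 2, with $\|\xi_j\|_\infty\le w_j$ and $s=0$;
- learners for $U_1,\ldots,U_{K-1}$ that satisfy (2) with $\delta_k=\delta$.

The restriction $s=0$ isolates the errors that pass between visits.

An *$R$-round procedure* receives the $n$ observations, $(\hat S,\hat G)$ and the constants defining the class. It can use the learners only by calling them. In each round it submits lists to learners of its choice, and then receives the entire fitted functions. Each list has at most $n$ pairs and labels in $[-1/g,1/g]$. At most $N$ calls are made in total.

The lists and the final estimate may be arbitrary randomized functions of the data and of the answers from earlier rounds. In particular, the procedure may reuse participants, invent histories, recalibrate the censoring model and perform unlimited computation. Let $\mathcal R_R$ be the minimax root mean squared error for $\alpha$ over these procedures and instances.

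**Theorem 3** (Minimax error with $R$ rounds). *Fix $g\in(0,1)$, $A\ge4$ and $\Lambda_0>0$. There are positive constants $c_1,C_1,C_2$, depending only on these three numbers, for which the following holds. Let $K\ge2$, $n\ge8$, $0\le R\le n/8$, $N\ge nK$, $\Lambda\le\Lambda_0$ and $C_2\sqrt{\log N/n}\le\delta\le1$. Then*
$$
c_1\big\{n^{-1/2}+\Lambda\delta+c_1^Re_{R+1}(w)\big\}\le\mathcal R_R\le C_1\big\{n^{-1/2}+\Lambda\delta+C_1^Re_{R+1}(w)\big\}.
$$
*The estimator $\hat\alpha$ with $\eta=1/4$ attains the upper bound.*

**Corollary 3** (Number of rounds). *In Theorem 3, let $N$ grow polynomially in $n$, and fix $\gamma\in(0,1/2)$.*

1. *Fix $K$, $R$ and $w$, and let $\delta\to0$. Then $\mathcal R_R\to0$ if and only if at most $R$ of the $w_j$ are positive.*
2. *Let the $w_j$ be equal, with $\Lambda=n^{-\gamma}$ and $\delta=n^{\gamma-1/2}$. For fixed $R<K-1$, we have $\mathcal R_R=O(n^{-1/2})$ if and only if $(R+1)\gamma\ge1/2$.*
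3. *Let the $w_j$ be equal, with $\Lambda>0$ fixed and $\delta=n^{-\gamma}$. The smallest $R$ for which $\mathcal R_R\le3C_1\Lambda\delta$ is*
$$
(1+o(1))\min\Big\{K-1,\ \frac{\gamma\log n}{\log\log n}\Big\}.
$$

By the first statement, the $K-1$ rounds of backward recursion cannot be reduced when $K$ is fixed and every window may be misspecified. By the third, almost all of them are unnecessary when $K$ is large. Giving each its own fold also has a real statistical cost.

**Proposition 1** (Cost of full cross-fitting). *In Theorem 3, let the $w_j$ be equal. Suppose that $\hat U_1,\ldots,\hat U_{K-1}$ are trained on disjoint folds of any prescribed sizes, and $\mathscr T_1(\hat U)$ is averaged on a further fold. On some instance, this estimator has bias at least a constant multiple of $\Lambda\min(1,\delta\sqrt K)$. The same holds for any average of such estimators over splits.*

## 6 Discussion

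The data needed for valid cross-fitting are governed by the accumulated error of the censoring model rather than by the number of visits. The results also apply to a deterministic treatment regime under cumulative positivity, by treating the first departure from the regime as censoring.

There are several limitations. First, Theorem 1 is free of $K$ only when $\Lambda$ is bounded. This holds under bounded hazards but does not follow from Condition 2. Theorem 2 allows participant-specific timing of censoring, provided a dominating time scale is known. Second, the constants are exponential in $A\Lambda/g$, and we have not studied numerical performance. Third, the lower bound is a worst case over learners. It does not exclude gains from knowing a learner's function class. Finally, we have not determined the optimal number of rounds for a pooled learner.

# Supplement

## S1 Identification

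**Proof of Lemma 1.** Consider the first term of $\mathscr T_k(V)$ and the terms evaluated at $C$. At most one is nonzero, and it lies in $[0,1/g]$. The subtracted integrals are nonnegative. After weighting, their sum is at most $\sum_j(W_{k,j+1}-W_{k,j})\le1/g$. Hence $|\mathscr T_k(V)|\le1/g$.

Condition on $X>t_j$ and $H_j$. By Condition 1, for $t$ in window $j$,
$$
P(T>t,\,C\ge t)=S_j(t)G_j(t-),\qquad P(C\in dt,\,T>t)=-S_j(t)\,dG_j(t).
$$
The product rule for $G_j/\hat G_j$ then gives
$$
E[M_j\mid X>t_j,H_j]=-\int_{(t_j,t_{j+1}]}S_j\mu_j\,d(G_j/\hat G_j)=S_j(t_{j+1})G_j(t_{j+1})\,\xi_j+\rho_j.\tag{S1}
$$
The coefficient of $\xi_j$ equals $P(X>t_{j+1}\mid X>t_j,H_j)$.

Write $E_k$ for expectation given $X>t_k$ and $H_k$, and put $F_j=E_k[1(X>t_j)W_{k,j}Q_j]$. Then $F_k=Q_k$ and $F_{K+1}=E_k[1(X>\tau)W_{k,K+1}]$. By the definitions of $Q_j$ and $U_j$,
$$
F_j=E_k\Big[\frac{1(X>t_{j+1})W_{k,j}U_j}{G_j(t_{j+1})}\Big],\qquad
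F_{j+1}=E_k\Big[\frac{1(X>t_{j+1})W_{k,j}U_j}{\hat G_j(t_{j+1})}\Big].
$$
Therefore $F_{K+1}-Q_k=-\sum_{j\ge k}E_k[1(X>t_{j+1})W_{k,j}\xi_jU_j]$. Adding $\sum_{j\ge k}E_k[W_{k,j}V_jM_j]$ and using (S1) proves (1). ∎

## S2 Upper bounds

**Proof of Theorem 1 and Corollary 1.** For $j<K$, let
$$
\epsilon_j^r=\big(E\|\hat U_j^r-U_j\|_{j+1}^2\big)^{1/2},\qquad x_j^r=\big(E\|\xi_j(\hat U_j^r-U_j)\|_{j+1}^2\big)^{1/2}.
$$
Both functions lie in $[0,1]$, so $x_j^r\le\min(w_j\epsilon_j^r,v_j)$ and $x_j^0\le w_j$.

Given the earlier folds, the labels in round $r$ are a fixed bounded function of $O$. Thus (2) applies to each learner. It does not matter that the learners share fold $r$, because we use only their individual risks.

Apply (1) at visit $k+1$ and average given $X>t_{k+1}$ and $H_k$. Jensen's inequality, Minkowski's inequality and $W_{k+1,j}\le1/g$ yield
$$
\epsilon_k^r\le2^{R-r}\eta^{-1/2}\delta_k+a\Big(s+\sum_{j>k}x_j^{r-1}\Big).\tag{S2}
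$$
Let $b_j=\min(\eta^{-1/2}w_j\delta_j,v_j)$, and let $\mathbf M$ be the matrix with entries $\mathbf M_{kj}=aw_k1(j>k)$. Then, coordinatewise,
$$
x^r\le2^{R-r}b+as\,w+\mathbf Mx^{r-1}.
$$
For any nonnegative vector $y$,
$$
\mathbf 1^\top\mathbf M^iy=a^i\sum_{j_1<\cdots<j_i<l}w_{j_1}\cdots w_{j_i}y_l\le\frac{(a\Lambda)^i}{i!}\,\mathbf 1^\top y .
$$
In particular, $\mathbf 1^\top\mathbf M^rw=a^re_{r+1}(w)$. Iterating the recursion gives
$$
\begin{aligned}
s+\mathbf 1^\top x^r
&\le s+\sum_{i=0}^{r-1}\frac{(a\Lambda)^i}{i!}\big(2^{R-r+i}\,\mathbf 1^\top b+as\Lambda\big)+a^re_{r+1}(w)\\
&\le2^{R-r}\mathscr B+a^re_{r+1}(w),
\end{aligned}\tag{S3}
$$
where we used $1+ze^z\le e^{2z}$ for $z\ge0$.

By (1), the left side of (3) is at most $g^{-1}(s+\mathbf 1^\top x^R)$. So (S3) proves (3). Applying Condition 3 to the final fold gives (4). Combining (S2) at $r=R$ with (S3) at $r=R-1$ gives (5).

For Corollary 1, note that $\mathbf 1^\top b\le\sum_{j\in J_n}v_j+\eta^{-1/2}\Lambda\max_{j\notin J_n}\delta_j$. The right side of (4) is therefore $o_p(1)$. The conditional Markov inequality completes the proof. ∎

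**Proof of Theorem 2.** Fix $V$. For one participant, define $F(u)=1(X>t_{j+1})|V_j-U_j|$ on $(u_{j-1},u_j]$ for $j<K$, and $F=0$ elsewhere. Then
$$
\|V-U\|_{\rm pool}^2=E\int e^{\kappa u}F(u)^2\,du .
$$
For $u\in(u_{k-1},u_k]$,
$$
\sum_{j>k}1(X>t_{j+1})|\xi_j(V_j-U_j)|\le\bar\Lambda\int_u^\infty F .
$$
Young's convolution inequality, with the kernel $e^{-\kappa u/2}1(u>0)$, gives
$$
\int e^{\kappa u}\Big(\int_u^\infty F\Big)^2du\le\frac4{\kappa^2}\int e^{\kappa u}F(u)^2\,du .
$$

Let $\bar V_k=E[\mathscr T_{k+1}(V)\mid X>t_{k+1},H_k]$. The weight of visit $k$ in the pooled norm is a function of $H_k$, and the weights sum to at most $e^\kappa$. Hence (1) and Jensen's inequality imply
$$
\|\bar V-U\|_{\rm pool}\le\frac{2\bar\Lambda}{g\kappa}\|V-U\|_{\rm pool}+\frac{e^{\kappa/2}s}{g}.
$$
Since $\kappa=8a\bar\Lambda$, the root mean squared pooled error $\epsilon^r$ satisfies
$$
\epsilon^r\le2^{R-r}\eta^{-1/2}\delta+ae^{\kappa/2}s+\epsilon^{r-1}/4,\qquad\epsilon^0\le e^{\kappa/2}.
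$$
Summing the geometric series proves the first claim. The other two follow from (1) and Cauchy–Schwarz, because $\sum_kc_k\le1$ and the weight of visit $k$ is at least $c_k$. ∎

**Proof of Corollary 2.** Let $\bar\alpha$ be the mean of $\hat\alpha$ given all folds but the final one. Given fold $0$, $E|\bar\alpha-\alpha|$ is bounded by the right side of (3). By (1) and Cauchy–Schwarz, it is also at most $g^{-1}(s+\sum_jv_j\epsilon_j^R)$.

Apply (5) to the latter bound, and use $\sum_jv_j\le\Lambda$. The symmetric polynomial terms are $o_p(n^{-1/2})$ for our choice of $R$. The assumed rate therefore gives $\bar\alpha-\alpha=o_p(n^{-1/2})$.

By the conditional Chebyshev inequality, $\hat\alpha-\bar\alpha$ equals the final-fold average of $\mathscr T_*-\alpha$ up to $o_p(n^{-1/2})$. This average differs from the full-sample average by $o_p(n^{-1/2})$, since $n_f/n\to1$ and $|\mathscr T_*|\le1/g$. ∎

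## S3 Lower bounds

We first reduce a general error profile to consecutive blocks of windows.

**Lemma S1.** *If $r\ge1$ and $e_r(w)>0$, then $\{1,\ldots,K-1\}$ can be partitioned into $r$ consecutive blocks whose $w$-sums $\Lambda_1,\ldots,\Lambda_r$ satisfy $\prod_b\Lambda_b\ge e^{-2r}e_r(w)$.*

**Proof.** At least $r$ entries of $w$ are positive. So there is $t>0$ for which the masses $\min(w_j/t,1)$ sum to $r$. Put $F=t^r\prod_j\max(w_j/t,1)$. Since $1+z\le e^{\min(z,1)}\max(z,1)$ for $z\ge0$,
$$
e_r(w)\le t^r\prod_j(1+w_j/t)\le e^rF .
$$

Moving from left to right, cut the indices into maximal intervals of mass at most one. Any two neighboring intervals have total mass above one, so there are between $r$ and $2r$ intervals. Order their masses as $m_1\ge m_2\ge\cdots$. List first the intervals containing an index with $w_j\ge t$. Each of these has mass one, and there are at most $r$ of them.

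We have $m_r>0$ and $\sum_{i\le r}(1-m_i)=\sum_{i>r}m_i\le rm_r$. Thus
$$
-\sum_{i\le r}\log m_i\le\sum_{i\le r}\frac{1-m_i}{m_r}\le r .
$$
The $w$-sums of the first $r$ intervals have product $F\prod_{i\le r}m_i\ge e^{-r}F$. Enlarging these intervals to a partition can only increase the product. ∎

**Proof of Theorem 3.** For the upper bound, take $\eta=1/4$. Then $n_f\ge n/6$, and Algorithm 1 makes $R(K-1)\le N$ calls. The conditional variance of $\hat\alpha$ is at most $6/(g^2n)$, and (3) bounds its conditional bias.

For the lower bound, it suffices to treat the three terms separately. Constants below depend only on $g$ and $\Lambda_0$. We begin with the last term, assuming $e_r(w)>0$ for $r=R+1$. The construction passes a hidden sign through $r$ blocks. The sign is encoded differently in each block, and one round of calls can uncover only one further encoding.

*Step 1: the distribution.* Take the blocks from Lemma S1, and put
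$$
c_0=\min\Big\{1,\frac{\log(1/g)}{\Lambda_0},\frac1{2\Lambda_0}\Big\},\qquad
q_b=1-\prod_{j\in\text{block }b}\frac1{1+c_0w_j},\qquad p_b=\frac{q_b}{4-3q_b}.
$$
Then $2c_0\Lambda_b/3\le q_b\le1/2$, so $c_0\Lambda_b/6\le p_b\le1/5$.

Fix $\theta\in\{-1,1\}$ and set $\sigma_0=\theta$. Each participant has hidden states $(\sigma_b,\zeta_b)\in\{-1,1\}^2$ for $b=1,\ldots,r$. With probability $p_b$, state $b$ equals $(\sigma_{b-1},1)$. Otherwise it is drawn uniformly from the four values.

Let $D=4rn^3$. The *codebook* for block $b$ assigns distinct points of $(0,1)$, called codewords, to the elements of $\{1,\ldots,D\}\times\{-1,1\}^2$. At the first visit of block $b$, the participant draws an independent uniform index in $\{1,\ldots,D\}$. The recorded covariate is the codeword for that index and the hidden state. All other covariates are zero. For fixed codebooks, the history determines the hidden states so far.

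In window $j$ of block $b$, set
$$
G_j(t_{j+1})=\begin{cases}(1+c_0w_j)^{-1}&\text{if }(\sigma_b,\zeta_b)=(\sigma_{b-1},1),\\1&\text{otherwise.}\end{cases}
$$
There is no censoring in window $K$. There are no events before window $K$, and $T>\tau$ exactly when $\sigma_r=1$. Event and censoring times are uniform within their windows. Take $\hat S_j=\hat G_j\equiv1$.

Conditions 1 and 2 hold, $|\xi_j|\le w_j$, and $s=0$. Since $E[\sigma_b\mid\sigma_{b-1}]=p_b\sigma_{b-1}$,
$$
\alpha=\frac12\Big(1+\theta\prod_{b=1}^rp_b\Big),\qquad
U_k=\frac12\Big(1+\sigma_b\prod_{b'>b}p_{b'}\Big)\quad(k\text{ in block }b).\tag{S4}
$$

Given the past, a participant who reaches block $b$ is censored there with probability $(1+3p_b)q_b/4=p_b$. For each of the four states, the probability of having that state and completing the block is $(1-p_b)/4$. This gives the following property.

**(P)** *The law of the censoring time does not depend on $\theta$. Given the censoring time, the states in completed blocks are independent and uniform. If censoring occurs in block $b$, the state there is $(\sigma_{b-1},1)$.*

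*Step 2: the learners.* Let $L=\log(8N)$, and let $k$ belong to block $b$. Given a list of length $m'$, learner $k$ reads the block-$b$ covariate of each history. It discards entries for which this is not a codeword, and keeps only the first entry for each codeword. It decodes the remaining entries and computes
$$
Z=\sum_i\sigma_{b,i}(y_i-\tfrac12)-\Big|\sum_i\zeta_{b,i}(y_i-\tfrac12)\Big|.
$$
If $Z>g^{-1}\sqrt{32m'L}$, it *accepts* and returns the function $U_k$ in (S4), extended by $1/2$ off the codewords. Otherwise it returns $1/2$. This learner depends on codebook $b$, but not on $\theta$ or the other codebooks.

We verify (2). Let $I=1(X>t_{k+1})$, $\pi=E[I]\ge g$, $\bar Y=E[Y\mid I=1,H_k]$ and $d=\|U_k-1/2\|_{k+1}$. The learner's error never exceeds $d$. So (2) holds if $\|\bar Y-U_k\|_{k+1}\ge d/4$.

Suppose instead that $\|\bar Y-U_k\|_{k+1}<d/4$. Among participants with $I=1$, a fraction at most $p_b$ will be censored later in block $b$. The others have uniform states. Hence $|E[\sigma_b\zeta_b\mid I=1]|\le1/5$, and Cauchy–Schwarz gives
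$$
E[I\sigma_b(Y-\tfrac12)]-\big|E[I\zeta_b(Y-\tfrac12)]\big|\ge\sqrt\pi\,d\Big(1-\frac15-\frac24\Big)\ge\frac{\sqrt g\,d}{4}.\tag{S5}
$$
Choose a constant $C'$ large enough that, when $d>C'\sqrt{L/m}$, the quantity $m\sqrt g\,d/4$ is at least twice $g^{-1}\sqrt{32mL}$.

If $d\le C'\sqrt{L/m}$, the error is at most that amount. Otherwise, apply Chebyshev's inequality to the two sums in $Z$ before repeats are removed, using (S5). A codeword is repeated with probability at most $m^2/D$. The learner therefore fails to accept with probability $O\{1/(md^2)\}+m^2/D$, and its mean squared error is $O(1/m)$. Thus (2) holds in all cases once $C_2$ is large enough.

*Step 3: an auxiliary run.* Draw $\theta$ uniformly, and draw all codewords independently and uniformly from $(0,1)$. This almost surely gives an instance. Let $\mathcal E$ be the event that, in each block, the $n$ participants have distinct indices. Then $P(\mathcal E)\ge3/4$, and $\mathcal E$ is independent of $\theta$, the states, the censoring times and the codebooks.

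Condition on the indices and on $\mathcal E$. The observed codewords are now independent uniform variables, independent of the states and of the event and censoring times. Revealing codebook $b$ discloses the block-$b$ states of the participants who reached that block, and nothing else about the states or $\theta$.

Fix an $R$-round procedure. In an *auxiliary run*, we change the answers as follows. In round $t$, calls to blocks $b\le R+1-t$ receive the answer $1/2$, and all other calls are answered by the learners. By induction, the lists submitted in round $t$ depend only on the data, the procedure's random seed and the codebooks with index at least $R+3-t$.

Consider a call in round $t$ to a block $b\le R+1-t$. Condition on $\theta$, the data, the seed and the codebooks with index at least $b+2$. The list is then fixed. Almost surely, the only block-$b$ codewords in it are those of observed participants, because the unused codewords are independent and continuously distributed. The participants' hidden states are conditionally independent. There are two cases.

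- If $b\ge2$, then (P) shows that each $\sigma_{b,i}$ is conditionally uniform. Indeed, censoring can tie it only to $\sigma_{b-1,i}$ or $\sigma_{b+1,i}$, and neither tie involves a revealed state. The outcome reveals only $\sigma_{r,i}$, for uncensored participants, and $b<r$. We use $Z\le\sum_i\sigma_{b,i}(y_i-1/2)$.
- If $b=1$, we use $Z\le\sum_i(\sigma_{1,i}-\theta\zeta_{1,i})(y_i-1/2)$. Participants censored in block $1$ have state $(\theta,1)$ and contribute zero. By (P), all others have a conditionally uniform state.

In both cases, $Z$ is bounded above by a sum of at most $m'$ independent centered terms, each at most $4/g$ in absolute value. By Hoeffding's inequality, the learner would accept with probability at most $e^{-L}$.

There are at most $N$ calls. So, given $\mathcal E$, the actual and auxiliary runs coincide with probability at least $1-Ne^{-L}=7/8$.

*Step 4: the testing bound.* The output of the auxiliary run depends only on the data, the seed and codebooks $2,\ldots,r$. By (P), $\theta$ affects only the block-$1$ states of participants censored in block $1$. These states are not revealed, and these participants have no later observations. Given $\mathcal E$, the output is therefore independent of $\theta$.

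By (S4), its error is at least $\frac12\prod_bp_b$ with conditional probability at least $1/2$. The actual run has such an error with probability at least $\frac34(\frac12-\frac18)\ge\frac14$. Lemma S1 now gives
$$
\mathcal R_R\ge\frac14\prod_{b=1}^rp_b\ge\frac14\Big(\frac{c_0}{6e^2}\Big)^{R+1}e_{R+1}(w).
$$

*Step 5: the other two terms.* Repeat Step 1 with a single block, but let $T>\tau$ with conditional probability $(1+\delta\sigma_1)/2$. Then $|U_k-1/2|=\delta/2$, so learners that always return $1/2$ satisfy (2). Given $\mathcal E$, the law of the data does not depend on $\theta$, whereas $\alpha=(1+\theta p_1\delta)/2$. Hence $\mathcal R_R\gtrsim\Lambda\delta$.

Finally, take no covariates and no censoring, with events only in window $K$ and $\hat S=\hat G\equiv1$. Let each learner return the mean label, clipped to $[0,1]$. These learners satisfy (2) and do not depend on $\alpha$. The problem is then to estimate a Bernoulli mean, so $\mathcal R_R\gtrsim n^{-1/2}$. ∎

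**Proof of Corollary 3.** The first statement follows because $e_{R+1}(w)=0$ exactly when at most $R$ entries are positive. For equal entries and $1\le r\le K-1$,
$$
(\Lambda/r)^r\le e_r(w)=\binom{K-1}{r}\Big(\frac\Lambda{K-1}\Big)^r\le(e\Lambda/r)^r .
$$
For fixed $r$, this is of order $\Lambda^r$, which proves the second statement.

For fixed $\Lambda$ and $r=R+1$, the last term in both bounds of Theorem 3 is $\exp\{-r\log r+O(r)\}$ when $R<K-1$, and zero otherwise. Comparing it with $n^{-\gamma}$ proves the third statement. ∎

**Proof of Proposition 1.** Take no covariates, events only in window $K$, and $\alpha=1/2$. Let $G_j(t_{j+1})=(1+c_0w_j)^{-1}$ for $j<K$, with no censoring in window $K$, and let $\hat S=\hat G\equiv1$. On a list of length $m'$, let each learner return
$$
\tfrac12+\min\big\{\tfrac12,\ \delta\sqrt{gn/(m'+1)}\big\}.
$$
Among $m$ participants, the number at risk is binomial with success probability at least $g$. Hence $E[1/(m'+1)]\le1/(gm)$, and (2) holds.

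By (1), the conditional bias is at least $gc_0\sum_jw_j(\hat U_j-1/2)$, and every term is nonnegative. At least half of the $K-1$ folds have size at most $2n/(K-1)$. For these folds, $n/(m'+1)\ge\min(K-1,n)/3$. Since $\delta\sqrt n\gtrsim1$, the bias is at least a constant multiple of $\Lambda\min(1,\delta\sqrt K)$. It has the same sign for every split, so averaging does not remove it. ∎
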